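# A Logarithmic Lower Bound with Optimal Exponent for Cyclic Projections at Each Point of a Hadamard Manifold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the two-step cyclic projection algorithm, with relaxation parameters in $(0,1]$ bounded away from zero, when linear regularity is dropped. For every point $p$ of every Hadamard manifold of dimension at least two, we construct two convex bodies meeting only at $p$ for which the error, from an open set of initial points, is eventually at least $c(\log n)^{-1/4}(\log\log n)^{-1/2}$. The exponent $1/4$ in this pointwise statement is optimal. A small perturbation of $16$-dimensional hyperbolic space has a point $p$ such that, for every finite family of closed convex sets containing $p$, the error is $O\big((\log n)^{-1/4}(\log\log n)^{1/4}\big)$. This upper bound requires no smoothness or regularity of the sets.

**Keywords:** Hadamard manifold; convex feasibility problem; cyclic projections; convergence rate; Jacobi operator

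**MSC:** 47J25; 53C20; 90C25

## 1. Introduction

Let $M$ be a smooth finite-dimensional Hadamard manifold, and let $C_1,\dots,C_m$ be closed geodesically convex subsets with $C:=\bigcap_{i=1}^m C_i\neq\emptyset$. The convex feasibility problem asks for a point of $C$. Projection methods for this problem in Hilbert spaces are surveyed by Bauschke and Borwein [2]. Bačák et al. [1] treated two sets in a CAT(0) space, and Wang et al. [15] studied the cyclic method on Hadamard manifolds. Khammahawong and Kumam [8] proposed a two-step version, which for metric projections reads as follows.

**Algorithm 1.1.** Choose $x_0\in M$, put $i_n:=(n \bmod m)+1$, and set
$$y_n=\exp_{x_n}\beta_n\exp_{x_n}^{-1}P_{C_{i_n}}(x_n),\qquad x_{n+1}=\exp_{x_n}\alpha_n\exp_{x_n}^{-1}P_{C_{i_n}}(y_n).$$

We assume throughout that $\beta_n\in[0,1]$ and $\alpha_n\in[\alpha,1]$ for some $\alpha>0$. This covers the parameters of [8] as well as ordinary cyclic projections.

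By [8, Corollaries 3.6 and 4.4], the iterates converge for every family, and they converge linearly for boundedly linearly regular families. The numerical example of [8], a horodisc touching a half-plane in the Poincaré plane, is not of the second kind. It leads one to ask what rate survives without regularity.

In the Euclidean plane none does, as is seen from an axis and the epigraph of a very flat convex function. Known sublinear rates therefore come from assumptions on the sets, such as semialgebraicity (Borwein et al. [4], Ochiai et al. [12]) or a non-Hölderian error bound (Liu and Lourenço [10]). However, the planar example does not transfer to a general manifold. Lytchak and Petrunin [11] showed that convex sets of a generic metric in dimension at least three are severely restricted. For instance, such a set lies in a geodesic or has interior points, and it is strictly convex if its boundary is $C^1$. It is thus conceivable that the metric alone forces a rate.

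The aim of this paper is to determine the best rate that a metric can force at a solution $p$. We prove the following.

* At every point $p$ of every Hadamard manifold with $\dim M\ge2$, there are two convex bodies with intersection $\{p\}$ for which the error can be as large as $c(\log n)^{-1/4}(\log\log n)^{-1/2}$. If some Jacobi operator at $p$ has a simple largest eigenvalue, convergence can be arbitrarily slow (Theorem 3.3).
* There are a $16$-dimensional Hadamard manifold and a point $p$ in it such that every feasibility problem having $p$ as a solution is solved with error $O\big((\log n)^{-1/4}(\log\log n)^{1/4}\big)$ (Theorem 5.2).

In particular, on no Hadamard manifold of dimension at least two can a polynomial rate be added to [8, Corollary 3.6]. We know of no earlier lower bound of this kind for all manifolds, nor of an earlier rate for all closed convex sets through a point.

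The closest geometric work is [11], from which we take the idea of moving vectors inside a convex set by Jacobi fields that vanish at one end. Qiu [13] used cones preserved by Jacobi fields to build convex bodies with a geodesic segment in the boundary. The simple eigenvalue case of Theorem 3.3 adapts that idea. In the general case such cones need not exist, and we use a cone whose aperture varies with the scale. Our example draws on the prescription of curvature jets [9, 11] and on curvature tensors built from Clifford modules [6]. Its analysis uses a quantitative form of the Perron–Frobenius obstruction to invariant cones [3].

The paper is arranged as follows. Section 2 collects basic estimates, and Section 3 proves the lower bound. Section 4 constructs the example and studies its Jacobi fields. Section 5 derives the matching rate.

## 2. Preliminaries

We use the following standard facts [5, 14]. For $o,x,y\in M$,
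$$\|\exp_o^{-1}x-\exp_o^{-1}y\|\le d(x,y). \tag{2.1}$$
The maps $\exp_o$ are uniformly Lipschitz on bounded sets when $o$ stays in a bounded set. The distance is jointly convex, and the norm of a Jacobi field is convex. For a nonempty closed convex set $K$, the function $d(\cdot,K)$ is convex, $P_K$ is nonexpansive, and $q\in K$ equals $P_K(x)$ if and only if
$$\langle\exp_q^{-1}x,\exp_q^{-1}z\rangle\le0\quad\forall z\in K. \tag{2.2}$$
A *convex body* is a compact convex set with nonempty interior.

For a unit vector $v\in T_pM$ let $\gamma_v(t)=\exp_p tv$. We identify the normal spaces of $\gamma_v$ with $v^\perp$ by parallel transport. Normal Jacobi fields then solve $J''+R_v(t)J=0$, where the *Jacobi operator* $R_v(t)$ is a symmetric operator on $v^\perp$.

The letters $c,c'$ denote positive constants that may change from line to line. Put
$$\Delta(x):=\max_i d(x,C_i).$$

**Lemma 2.1.** *Let $\{x_n\}$ be generated by Algorithm 1.1. For all $o\in M$ and $z\in C$,*
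$$d^2(x_{n+1},o)\le d^2(x_n,o)+\Delta(o)^2, \tag{2.3}$$
$$\Delta(x_n)^2\le \frac m\alpha\big(d^2(x_n,z)-d^2(x_{n+m},z)\big). \tag{2.4}$$
*In particular, $\{x_n\}$ is Fejér monotone with respect to $C$ and converges to a point of $C$.*

*Proof.* Let $q=P_{C_{i_n}}(x_n)$ and $\ell_n=d(x_n,q)$. Since $y_n\in[x_n,q]$, (2.2) gives $P_{C_{i_n}}(y_n)=q$. Comparing $o$ with its projection onto $C_{i_n}$, we obtain from (2.1) and (2.2) that
$$\langle\exp_q^{-1}x_n,\exp_q^{-1}o\rangle\le\ell_n\Delta(o).$$
Hence $d^2(x_n,o)\ge \ell_n^2+d^2(q,o)-2\ell_n\Delta(o)$ by (2.1). Convexity of $d^2(\cdot,o)$ now yields
$$d^2(x_{n+1},o)\le d^2(x_n,o)-\alpha_n\ell_n\big(\ell_n-2\Delta(o)\big).$$
This implies (2.3). With $o=z$ it implies (2.4), because $\Delta(x_n)\le\ell_n+\dots+\ell_{n+m-1}$. The sequence is bounded and its cluster points lie in $C$, so Fejér monotonicity gives convergence. ∎

**Lemma 2.2.** *Let $I_0$ be the set of indices $i$ for which $C_i$ lies in a geodesic. Let $S=\bigcap_{i\in I_0}C_i$, with $S=M$ if $I_0=\emptyset$.*

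*(i) On bounded sets, $d(x,S)=O(\Delta(x))$.*

*(ii) If some $o\in S$ is interior to every $C_i$ with $i\notin I_0$, then Algorithm 1.1 converges linearly.*

*Proof.* (i) For $p\in C$, the map $\exp_p^{-1}$ is bi-Lipschitz on bounded sets and sends each $C_i$, $i\in I_0$, to a closed interval in a line through $0$. Intervals are polyhedra. By Hoffman's bound [7], the distance to a nonempty intersection of finitely many polyhedra is at most a constant times the largest distance to one of them.

(ii) Let $x\notin C$ range over a bounded set, and put $x'=P_S(x)$. For $i\notin I_0$ let $q_i=P_{C_i}(x')$. By (i), $d(x',q_i)\le c\Delta(x)$. Let $z\in S$ be the point at fraction $\lambda=\min\{1,c'\Delta(x)\}$ of the way from $x'$ to $o$.

If $\lambda=1$, then $z=o\in C$. Otherwise, convexity of the distance and (2.1) give
$$\|\lambda^{-1}\exp_{q_i}^{-1}z-\exp_{q_i}^{-1}o\|\le c/c'.$$
For large $c'$, the point $z$ therefore lies between $q_i$ and a point of $C_i$ near $o$. So again $z\in C$.

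Thus $d(x,C)=O(\Delta(x))$. By (2.4), $d(x_n,C)$ decreases by a fixed factor every $m$ steps. Finally, Fejér monotonicity gives $d(x_n,x^*)\le2d(x_n,C)$ for the limit $x^*$. ∎

## 3. Lower Bound on Every Hadamard Manifold

In this section $\dim M\ge2$. Fix $p\in M$ and a unit vector $v\in T_pM$, and write $\gamma=\gamma_v$, $R=R_v$ and $\Gamma=\gamma([0,\infty))$. We first show that two sets which stay close to $\Gamma$ produce slow orbits.

**Lemma 3.1.** *Let $m=2$ and $C_1\cap C_2=\{p\}$. Suppose that $d(x,\Gamma)\le c\Delta(x)$ for all $x$, and that $\Delta(\gamma(s))\le\omega(s)$ for small $s>0$, where $\omega$ is positive, nondecreasing and $o(s)$. Put $r_n=d(x_n,p)$. If $r_0>0$ is small enough, depending on $\alpha$ and the sets, and $d(x_0,\Gamma)\le r_0/10$, then for all large $n$*
$$0<r_n\le20\sqrt n\,\omega(4r_n). \tag{3.1}$$

*Proof.* Call $n$ *good* if $r_n>0$ and $d(x_n,\Gamma)\le r_n/10$. For a good $n$, put
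$$k=\Big\lfloor \frac{r_n^2}{100\,\omega(r_n)^2}\Big\rfloor.$$
Since $r_n\le r_0$, the integer $k$ is as large as we wish when $r_0$ is small.

The point $o=P_\Gamma(x_n)$ equals $\gamma(s)$ with $0.9r_n\le s\le r_n$. For $n\le j\le n+k$, (2.3) gives $d^2(x_j,o)\le r_n^2/50$, and so $r_j\ge r_n/2$. By (2.4), $\sum_{j\ge n}\Delta(x_j)^2\le4r_n^2/\alpha$. Hence some $j\in[n+k/2,n+k]$ satisfies $\Delta(x_j)^2\le8r_n^2/(\alpha k)$. As $k$ is large, this $j$ is good.

Repeating the argument gives good indices $0=n_0<n_1<\cdots$. If $n_i\le n\le n_{i+1}$ with $i\ge1$, then $r_n\le r_{n_{i-1}}\le4r_n$, and
$$n\ge n_i-n_{i-1}\ge\frac{r_{n_{i-1}}^2}{400\,\omega(r_{n_{i-1}})^2}\ge\frac{r_n^2}{400\,\omega(4r_n)^2}.$$
This is (3.1). ∎

**Lemma 3.2.** *Let $f$ be as in one of the following two cases.*

*(a) $f(0)=0$ and $f(\tau)=\exp\big(-\delta\tau^{-4}/\log^2(1/\tau)\big)$ for small $\tau>0$, where $\delta>0$ is sufficiently small.*

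*(b) The largest eigenvalue of $R(0)$ is simple, and $f$ is any $C^2$ function with $f(0)=f'(0)=0$ such that $f''$ is nondecreasing and positive for $\tau>0$.*

*Then there are convex bodies $C_1,C_2$ satisfying the hypotheses of Lemma 3.1 with $\omega(s)=cf(2s)$.*

*Proof.* We divide the proof into four steps.

**Step 1. Choice of a direction.** Let $\mu_0$ be the largest eigenvalue of $R(0)$ and $E_0$ its eigenspace. Choose $\kappa>0$ with $R(0)\le(\mu_0-\kappa)I$ on $E_0^\perp$.

In case (a), let $\nu$ maximize $\langle R'(0)\nu,\nu\rangle$ over the unit vectors of $E_0$, and let $\mu_1$ be the maximum. For a unit vector $w$ with component $w_1$ in $E_0^\perp$, and for small $t\ge0$,
$$\langle R(t)w,w\rangle-\mu_0-\mu_1t\le-\kappa|w_1|^2+ct|w_1|+ct^2\le c_0t^2.$$
Put $\mu(t)=\mu_0+\mu_1t+c_0t^2$.

In case (b), let $\nu$ be a unit vector of $E_0$ and put $\mu(t)=\mu_0+\kappa/2$. In both cases $\mu(t)I-R(t)\ge0$ for small $t\ge0$.

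**Step 2. Coordinates.** In the Fermi coordinates $(t,w)\mapsto\exp_{\gamma(t)}w$, the metric satisfies
$$g_{tt}=1-\langle R(t)w,w\rangle+O(|w|^3),\qquad g_{ti}=O(|w|^2),\qquad g_{ij}=\delta_{ij}+O(|w|^2).$$
Geodesics near $p$ therefore satisfy $\ddot t=O(\mathcal E)$ and $\ddot w=-R(t)w\,\dot t^2+O(\mathcal E)$, where $\mathcal E=|w|^2\dot t^2+|\dot w|^2$.

Let $\chi''+\mu\chi=0$ with $\chi(0)=1$ and $\chi'(0)=0$. Set
$$\tau=\int_0^t\chi^{-2},\qquad u=w/\chi(t),\qquad N=\chi^4(\mu I-R)\ge0.$$
Then $\mathcal E$ is comparable to $|u|^2\dot\tau^2+|\dot u|^2$. With $a=-2\chi'\dot t/\chi$, the geodesic equations become
$$\ddot\tau=a\dot\tau+O(\mathcal E),\qquad \ddot u=a\dot u+Nu\,\dot\tau^2+O(\mathcal E). \tag{3.2}$$

For $u\ne0$ write $\rho=|u|$, $\hat u=u/\rho$ and
$$q=\langle N\hat u,\hat u\rangle-2\langle N\hat u,\nu\rangle.$$
In case (a), since $N\ge0$,
$$q\ge-\langle N\nu,\nu\rangle\ge-c_1\tau^2. \tag{3.3}$$
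In case (b), at $\tau=0$ we have $q\ge\kappa(\frac32-b-b^2)$ with $b=\langle\hat u,\nu\rangle$. Hence, for small $\tau$,
$$q\ge\kappa/8\quad\text{whenever }\langle\hat u,\nu\rangle\le3/4. \tag{3.4}$$

**Step 3. A convex set.** Let $B$ be the closed ball of small radius $r$ centered at $\gamma(r)$. It contains $p$, and $\tau>0$ on $B\setminus\{p\}$. Define
$$\varphi(\rho)=\int_0^\rho\frac{ds}{\log\log(1/s)},\qquad \psi(\rho)=\frac1{\varphi''(\rho)}=\rho\log\frac1\rho\,\Big(\log\log\frac1\rho\Big)^2,$$
$$G(\tau,\rho)=\rho+\varphi(\rho)+\Lambda(\tau^4\rho+\tau^2\rho^2)+f(\tau),\qquad F=G(\tau,|u|)-2\langle u,\nu\rangle.$$
The constant $\Lambda\ge0$ is fixed below, and $r$ is chosen last. We claim that $C_1:=B\cap\{F\le0\}$ is convex.

Along $\gamma$ the function $F=f(\tau)$ is monotone. It therefore suffices to show that $F$ has no positive interior local maximum on any other geodesic segment in $B$. Where such a segment meets $\gamma$, we have $\dot u\neq0$, and $\dot F$ jumps upward by $2G_\rho|\dot u|$. So there is no local maximum at such a point.

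Consider a point with $u\ne0$ and $\dot F=0$. The terms containing $a$ in (3.2) contribute $a\dot F=0$ to $\ddot F$. Thus
$$\begin{aligned}\ddot F={}&G_{\tau\tau}\dot\tau^2+2G_{\tau\rho}\dot\tau\dot\rho+G_{\rho\rho}\dot\rho^2+\frac{G_\rho}{\rho}\big(|\dot u|^2-\dot\rho^2\big)\\&+\rho\big(G_\rho\langle N\hat u,\hat u\rangle-2\langle N\hat u,\nu\rangle\big)\dot\tau^2+O(\mathcal E).\end{aligned}$$
For small $r$ we have $G_\rho\ge1$, $G_{\rho\rho}\ge1/\psi$ and $1/\rho\ge1/\psi$. Estimating the mixed term by Young's inequality gives
$$\ddot F\ge\Big(G_{\tau\tau}+\rho q-c_2\rho^2-2\psi G_{\tau\rho}^2\Big)\dot\tau^2+\Big(\frac1{2\psi}-c_2\Big)|\dot u|^2. \tag{3.5}$$
Here $c_2$ is independent of $\Lambda$ and $f$, because the coordinate gradient of $F$ has norm at most $4$ once $r$ is small. The second coefficient in (3.5) is positive for small $r$. It remains to check the first.

In case (a), take $\Lambda=\max\{1,c_1,c_2\}$ and $\delta\le1/(1024\Lambda)$. By (3.3), the first coefficient is at least
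$$f''+\Lambda\tau^2\rho+\Lambda\rho^2-64\Lambda^2(\tau^6+\tau^2\rho^2)\psi(\rho)\ \ge\ f''+\Lambda\tau^2\rho-64\Lambda^2\tau^6\psi(\rho).$$
If $\rho\ge f(\tau)$, the definition of $f$ gives $\tau^4\psi(\rho)\le16\delta\rho$, so the right side is at least $f''>0$. If $\rho<f(\tau)$, then monotonicity of $\psi$ near $0$ gives
$$64\Lambda^2\tau^6\psi(\rho)\le64\Lambda^2\tau^6\psi(f)\le\Lambda\tau^2f<f'',$$
because $f''/f\to\infty$ as $\tau\to0$.

In case (b), take $\Lambda=0$. The first coefficient is $f''+\rho q-c_2\rho^2$. By (3.4), it is positive if $\langle\hat u,\nu\rangle\le3/4$. Otherwise $F>0$ forces $f\ge\rho/4$. Then $f''\ge2f/\tau^2\ge\rho/(2\tau^2)$, which dominates the other two terms.

In both cases $\ddot F>0$, and the claim follows.

**Step 4. The pair of sets.** Define $C_2$ in the same way, with $-\nu$ in place of $\nu$. We have $|u|+f(\tau)\le2\langle u,\nu\rangle$ on $C_1$ and $|u|+f(\tau)\le-2\langle u,\nu\rangle$ on $C_2$. Hence $C_1\cap C_2=\{p\}$.

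For $x\in M$, let $u_i$ be the $u$-coordinate of $P_{C_i}(x)$. Then
$$|u_1|\le2\langle u_1-u_2,\nu\rangle\le c\Delta(x),$$
which gives $d(x,\Gamma)\le c'\Delta(x)$.

Finally, for small $\tau>0$ the point with coordinates $(\tau,2f(\tau)\nu)$ is interior to $B$, and there $F=-f+o(f)<0$. So it is interior to $C_1$. Likewise $(\tau,-2f(\tau)\nu)$ is interior to $C_2$. Since $\tau\le2t$ for small $t$, we obtain $\Delta(\gamma(s))\le cf(2s)$. ∎

We can now prove the lower bound.

**Theorem 3.3.** *Let $M$ be a Hadamard manifold with $\dim M\ge2$, and let $p\in M$.*

*(i) There are convex bodies $C_1,C_2$ with $C_1\cap C_2=\{p\}$ and a constant $c>0$ with the following property. For each $\alpha\in(0,1]$ there is a nonempty open set of initial points from which Algorithm 1.1 satisfies*
$$d(x_n,p)\ge\frac{c}{(\log n)^{1/4}(\log\log n)^{1/2}}\quad\text{for all large }n.$$

*(ii) Suppose that $R_v(0)$ has a simple largest eigenvalue for some unit $v\in T_pM$. Then, for any positive sequence $\epsilon_n\to0$, the bodies can be chosen so that (i) holds with $\epsilon_n$ as the lower bound.*

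*Proof.* Lemmas 3.1 and 3.2 give $0<r_n\le c\sqrt n\,f(8r_n)$ for large $n$, and $r_n\to0$ by Lemma 2.1.

(i) Take $f$ as in case (a). Since $f(8r)^{1/2}\le r$ for small $r$, we get $f(8r_n)\ge c/n$. That is,
$$\frac{r_n^{-4}}{\log^2(1/r_n)}\le c'\log n,$$
and the assertion follows.

(ii) After enlarging $\epsilon_n$, we may assume that it decreases strictly. Take $f$ as in case (b), with $f''$ interpolating the values $f''(8\epsilon_n)=1/n$ piecewise linearly. If $r_n\le\epsilon_n$, then $f(8r_n)\le32r_n^2/n$, and hence $1\le cr_n/\sqrt n$. This is false for large $n$. ∎

**Remark 3.4.** Part (ii) applies at every point of a surface. Working inside a complete totally geodesic surface, one also obtains arbitrarily slow pairs of convex sets at every point of Euclidean or hyperbolic space of dimension at least two. Theorem 5.2 will show that the eigenvalue hypothesis in (ii) cannot simply be deleted.

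## 4. An Example in Dimension Sixteen

### 4.1. Construction of the metric

Write $\mathbb R^{16}=\mathbb R^8\oplus\mathbb R^8$. Let $J_1,\dots,J_4$ act on both summands by left multiplication with four orthonormal imaginary octonions. For a unit vector $v$, the vectors $v,J_1v,\dots,J_4v$ are orthonormal. Thus
$$v^\perp=E(v)\oplus E'(v),\qquad E'(v)=\operatorname{span}\{J_1v,\dots,J_4v\},$$
where the orthogonal projection onto $E(v)$ is the value at $v$ of
$$\mathcal P(x)=|x|^2I-xx^T-\sum_{j=1}^4(J_jx)(J_jx)^T.$$
Fix orthonormal vectors $e_1,e_2\in\mathbb R^8$ and put
$$b_{1,2}(x)=\mathcal P(x)(2e_1\pm e_2,\,0),\qquad b_{3,4}(x)=\mathcal P(x)(0,\,2e_1\pm e_2).$$
These vectors have the following property.

**(P)** *For every unit $v$, two of the vectors $b_j(v)$ are linearly independent and not orthogonal.*

Indeed, let $v=(v_1,v_2)$ with, say, $|v_1|^2\le1/2$. Bessel's inequality gives $|\mathcal P(v)z|^2\ge|z|^2/2$ for $z\in\mathbb R^8\oplus0$. So $b_1$ and $b_2$ are independent, and
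$$\langle b_1,b_2\rangle=4|\mathcal P(v)(e_1,0)|^2-|\mathcal P(v)(e_2,0)|^2\ge1.$$

Next, consider the curve $a(s)\in\mathbb R^4$, $s>0$, with coordinates
$$a_j(s)=\frac1{4j}+\frac1{256}\Big(\frac1j-\frac{2\tanh(js/2)}{j^2s}\Big),\qquad j=1,\dots,4. \tag{4.1}$$
The functions $s$ and $\tanh(js/2)$ are linearly independent, as one sees from their complex poles nearest to $0$. So the curve lies in no affine hyperplane. Fix an interior point $a^0$ of its convex hull.

Let $\Sigma_1,\dots,\Sigma_{136}$ be a basis of the symmetric $16\times16$ matrices. Define
$$\begin{aligned}
A_0(x)&=-\sum_j j\,(J_jx)(J_jx)^T,\\
A_1(x)&=\sum_j\big(b_j(x)(J_jx)^T+(J_jx)b_j(x)^T\big),\\
A_2(x)&=-\frac{32}9\sum_j a^0_j\,b_j(x)b_j(x)^T,\\
A_{2i+2}(x)&=|x|^{2i}(|x|^2I-xx^T)\,\Sigma_i\,(|x|^2I-xx^T),\qquad 1\le i\le136,
\end{aligned}$$
and let all other $A_k$ vanish. Each $A_k(x)$ is symmetric, annihilates $x$, and is a homogeneous polynomial of degree $k+2$. For a unit vector $v$ and $\varepsilon>0$, put
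$$Q_v(\tau)=\varepsilon\sum_{k=0}^{274}\tau^kA_k(v)\big|_{v^\perp}.$$

**Lemma 4.1.** *For small $\varepsilon>0$ there is a complete smooth metric of negative curvature on $\mathbb R^{16}$ such that, with $p=0$,*
$$R_v(t)=-I+(\cosh t)^{-4}\,Q_v(\tanh t)\qquad(|v|=1,\ 0\le t\le1/2). \tag{4.2}$$
*It is hyperbolic outside the unit ball and tends smoothly to the hyperbolic metric as $\varepsilon\to0$.*

*Proof.* The matrix function
$$\mathcal R(x)=-(|x|^2I-xx^T)+\frac{\varepsilon}{\cosh^4|x|}\sum_k\Big(\frac{\tanh|x|}{|x|}\Big)^kA_k(x)$$
is smooth and is $O(|x|^2)$ at $0$. Hence the solution of
$$Z_x''(s)+s^{-2}\mathcal R(sx)Z_x(s)=0,\qquad Z_x(0)=0,\quad Z_x'(0)=I,$$
is smooth in $(x,\varepsilon)$. Put $g_x=Z_x(1)^TZ_x(1)$. In polar coordinates $x=tv$ we have
$$g=dt^2+|Y_v(t)\,dv|^2,$$
where $Y_v(0)=0$, $Y_v'(0)=I$, and $Y_v$ solves the Jacobi equation whose coefficient is the right side of (4.2). For $\varepsilon=0$ this is the hyperbolic metric. So for small $\varepsilon$ it is a metric on the closed unit ball.

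Rays from $0$ are geodesics. Since $Y_v^TY_v'$ is symmetric, the covariant derivative along a ray is $\partial_t+Y_v^{-1}Y_v'$ in the angular coordinates. Thus the columns of $Y_v^{-1}$ form a parallel orthonormal frame. In this frame the angular coordinate fields, which are Jacobi fields, have matrix $Y_v$. This proves (4.2).

Finally, join $g$ to the hyperbolic metric by a fixed cutoff in $1/2<|x|<1$. The resulting metric is complete, and its curvature tends uniformly to $-1$ as $\varepsilon\to0$. ∎

From now on $\varepsilon$ is fixed, $M$ is this Hadamard manifold, and $p=0$.

### 4.2. Products of Jacobi transfers

Fix a unit vector $v$ and a small $t>0$, and put $T=\tanh t$. Label the point $\gamma_v(t')$, $0\le t'\le t$, by $\theta=\tanh(t')/T\in[0,1]$. By (4.2), the normal Jacobi fields are $\cosh(t')\,u(\theta)$, where
$$u''+T^2Q_v(T\theta)u=0. \tag{4.3}$$

To *transfer* a tangent vector from $\theta_1$ to $\theta_2$, extend it to the Jacobi field that vanishes at $\theta=1$ if $\theta_2>\theta_1$, and at $\theta=0$ if $\theta_2<\theta_1$. Then evaluate this field at $\theta_2$. Transfers preserve the tangential and normal subspaces and do not increase norms.

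For $\lambda\in[1/4,3/4]$, let $V_\lambda$ be the transfer from $1/2$ to $\lambda$, followed by the transfer back. If $Q_v$ were zero, $V_\lambda$ would act on $v^\perp$ as a scalar $k_\lambda\in[1/3,1]$. Put $U_\lambda=k_\lambda^{-1}V_\lambda|_{v^\perp}$. A *word* is a finite, possibly empty, product of operators $U_\lambda$. Its *length* is the number of factors.

Let $I_\lambda$ be the interval between $1/2$ and $\lambda$. Solving the two Dirichlet problems for (4.3) by Neumann series gives
$$U_\lambda=I+T^2\int_{I_\lambda}\mathcal K[Q_v(T\cdot)]\,d\theta+\sum_{k\ge2}T^{2k}\int_{[0,1]^k}\phi_{\lambda,k}\,Q_v(T\theta_1)\cdots Q_v(T\theta_k), \tag{4.4}$$
with scalar kernels satisfying $\|\phi_{\lambda,k}\|_{L^1}\le3(k+1)$, and with
$$\mathcal K[q](\theta)=\frac1{\theta^2}\int_0^\theta y^2q(y)\,dy+\frac1{(1-\theta)^2}\int_\theta^1(1-y)^2q(y)\,dy.$$
To check the linear term, let $Y$ solve (4.3) with $Y(0)=0$ and $Y'(0)=I$. Integrating $(\theta Y'-Y)'=-T^2\theta Q_vY$ gives, to first order in $Q_v$,
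$$Y'Y^{-1}=\theta^{-1}I-T^2\theta^{-2}\int_0^\theta y^2Q_v(Ty)\,dy.$$
The leftward transfer across $I_\lambda$ thus contributes the first summand of $\mathcal K$. By symmetry, the rightward transfer contributes the second.

Direct integration shows that $\mathcal K[\theta^k]$ is a polynomial of degree $k$ with leading coefficient $2/((k+2)(k+3))$. Hence $\mathcal K$ is injective on polynomials. In particular,
$$\mathcal K[1]=\frac13,\qquad\mathcal K[\theta]=\frac1{12}+\frac\theta6,\qquad\mathcal K[\theta^2]=\frac1{30}+\frac\theta{15}+\frac{\theta^2}{10}. \tag{4.5}$$

The next lemma shows that short words spread any vector over all directions, with only a polynomial loss.

**Lemma 4.2.** *There is $c_3>0$ such that the following holds for all small $T$, all unit $v$ and all unit $w\in v^\perp$. There are words $W_1,\dots,W_{15}$ of length at most $14$ such that the matrix with columns $W_iw$ has least singular value at least $T^{c_3}$. The same statement holds with columns $W_i^Tw$.*

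*Proof.* Let $\Pi$ be the orthogonal projection onto a nonzero proper subspace of $v^\perp$, and put $q(\theta)=(I-\Pi)Q_v(T\theta)\Pi$. The operators $A_k(v)$ span all symmetric operators on $v^\perp$, so they do not all commute with $\Pi$. By compactness of the set of pairs $(v,\Pi)$,
$$\|q\|:=\max_{0\le\theta\le1}\|q(\theta)\|\ge cT^{274}.$$
Since $\mathcal K$ is injective on polynomials, $\max_\lambda\|\int_{I_\lambda}\mathcal K[q]\|$ is a norm on matrix polynomials of degree at most $274$. Also, the commutator of $\Pi$ with a product of $k$ factors $Q_v(T\theta_i)$ has norm at most $kc^{k-1}\|q\|$. Therefore (4.4) gives, for small $T$,
$$\max_\lambda\|(I-\Pi)U_\lambda\Pi\|\ge(cT^2-c'T^4)\|q\|\ge T^{277}. \tag{4.6}$$

Start with $W_1=I$. Suppose that $W_1w,\dots,W_kw$ have least singular value $\sigma_k>0$, where $k<15$, and apply (4.6) to their span. Some vector $U_\lambda W_iw$ then has distance at least $c\sigma_kT^{277}$ from that span. Put $W_{k+1}=U_\lambda W_i$. All these vectors are bounded, so $\sigma_{k+1}\ge c\sigma_k^2T^{277}$. Fourteen steps prove the first assertion.

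Replacing $\Pi$ by $I-\Pi$ gives (4.6) for $U_\lambda^T$, and the second assertion follows in the same way. ∎

The main step is to find a word of length $O(T^{-4})$ with a negative dominant eigenvalue. Write $\operatorname{spr}$ for the spectral radius.

**Lemma 4.3.** *For every unit vector $v_0$ there are $\kappa,c>0$ with the following property. For all $v$ near $v_0$ and all small $T>0$, some word $Z$ of length at most $cT^{-4}$ satisfies*
$$\operatorname{spr}(\kappa Z)\ge\tfrac34,\qquad\|(I+\kappa Z)^k\|\le cT^{-1}\big(\tfrac32\big)^k\quad\forall k\ge0. \tag{4.7}$$

*Proof.* Write vectors of $v^\perp$ as $(e,l)\in E(v)\oplus E'(v)$. We use the frame $J_jv$ of $E'(v)$ and a continuous local orthonormal frame of $E(v)$. Limits of words are taken as $(v,T)\to(v_0,0)$. Put
$$D=\operatorname{diag}(TI_E,I_{E'}),\quad G=\operatorname{diag}(1,2,3,4),\quad Be=(\langle b_j,e\rangle)_{j=1}^4,\quad X=A_2(v)|_E,\quad S_j=b_jb_j^T.$$

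**Step 1. Two basic words.** By construction,
$$Q_v(T\theta)=\varepsilon D\left[\begin{pmatrix}\theta^2X&\theta B^T\\ \theta B&-G\end{pmatrix}+O(T^2)\right]D.$$
In particular, the terms with $k\ge2$ in (4.4) sum to $D\,O(T^4)\,D$. Put $U_+=U_{3/4}$, $U_-=U_{1/4}$ and $h=\varepsilon T^2/12$. By (4.4) and (4.5), the operator $DU_\pm D^{-1}$ acts by
$$\begin{aligned}e&\mapsto e+hT^2\big(m_2^\pm Xe+m_1^\pm B^Tl+O(T^2)\big),\\ l&\mapsto l+h\big(m_1^\pm Be-Gl+O(T^2)\big),\end{aligned} \tag{4.8}$$
where the errors are linear in $(e,l)$, and
$$m_1^\pm=\frac12\pm\frac1{16},\qquad \frac{m_2^++m_2^-}2=\frac9{32}.$$

**Step 2. Averaging.** Fix $s>0$, and let
$$W=D\,U_-^{\lfloor s/h\rfloor}U_+^{\lfloor s/h\rfloor}D^{-1}.$$
Let $m_i(r)$ equal $m_i^+$ on $[0,s)$ and $m_i^-$ on $[s,2s)$. During the steps that make up $W$, the component $e$ changes by $O(T^2)$. The second line of (4.8) is therefore a convergent Euler scheme for
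$$l'(r)=m_1(r)Be-Gl(r),\qquad l(0)=l. \tag{4.9}$$
Summing the first line of (4.8), we obtain
$$W(e,l)=\Big(e+T^2\int_0^{2s}\big(m_2(r)Xe+m_1(r)B^Tl(r)\big)dr+o(T^2),\ \ l(2s)+o(1)\Big). \tag{4.10}$$
Here and below, $B$, $X$ and $S_j$ are evaluated at $v_0$.

For each $e$, the differential equation in (4.9) has a unique $2s$-periodic solution. Denote its initial value by $L_se$. Its $j$-th coordinate is $\langle b_j,e\rangle\big(\frac1{2j}+\frac1{16}z_j(r)\big)$, where
$$z_j(r)=\frac1j\Big(1-\frac{2\exp(-jr)}{1+\exp(-js)}\Big)\quad(0\le r\le s),\qquad z_j(r+s)=-z_j(r).$$
By (4.1), the mean of $m_1l_j$ over a period is $a_j(s)\langle b_j,e\rangle$. So for this solution the integral in (4.10) equals $2sH(s)e$, where
$$H(s)=\frac9{32}X+\sum_ja_j(s)S_j=\sum_j\big(a_j(s)-a_j^0\big)S_j.$$

The limit of $W$ is the identity on the graph of $L_s$ and is the contraction $\exp(-2sG)$ on $\{e=0\}$. Hence the spectral projection of $W$ for its eigenvalues near $1$ tends to the map $(e,l)\mapsto(e,L_se)$. Its range is the graph of $L_s+o(1)$. By (4.10), $W$ acts on this range, in the coordinate $e$, as $I+2sT^2(H(s)+o(1))$. On the complementary invariant subspace, the powers of $W$ decay at a uniform geometric rate. Therefore, for each $\sigma>0$,
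$$W^{\lfloor\sigma/(2sT^2)\rfloor}(e,l)\longrightarrow\big(\exp(\sigma H(s))e,\ L_s\exp(\sigma H(s))e\big). \tag{4.11}$$
The operator on the left is the conjugate by $D$ of a word of length $O(T^{-4})$.

**Step 3. A change of sign.** Let $\mathcal S$ be the closure of the set of positive multiples of finite products of the matrices $\exp(\sigma H(s))$, where $\sigma,s>0$. It is a semigroup. By the Lie product formula, it contains $\exp(\sigma H)$ for every $H$ in the convex hull of the $H(s)$. Since $a^0$ is interior to the convex hull of the curve $a(s)$, it follows that $\exp(yS_j)\in\mathcal S$ for every $j$ and every real $y$.

Choose $b_i,b_j$ as in (P), and let $\Pi$ be the orthogonal projection of $E(v_0)$ onto $\mathbb Rb_i$. Letting $y\to\pm\infty$ in suitable positive multiples of $\exp(yS_i)$ shows that $\Pi$ and $I-\Pi$ belong to $\mathcal S$. By (P), the matrix $Y=\Pi S_j(I-\Pi)$ is nonzero. As $S_j$ has rank one,
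$$\Pi\exp(S_j)(I-\Pi)\exp(-S_j)\Pi=\frac{\big(\exp(|b_j|^2)-1\big)\big(\exp(-|b_j|^2)-1\big)}{|b_j|^4}\,YY^T.$$
The right side is a negative multiple of $\Pi$. Thus $-\Pi\in\mathcal S$.

Fix $\kappa>0$ and a finite product $A$ of matrices $\exp(\sigma H(s))$ with $\|\kappa A+\Pi\|<1/10$. Multiplying the corresponding words in (4.11) gives a word $Z$ of length $O(T^{-4})$ with
$$DZD^{-1}\longrightarrow Z_0=\begin{pmatrix}A&0\\ *&0\end{pmatrix}.$$
Every eigenvalue of $\kappa Z_0$ lies within $1/10$ of $0$ or of $-1$, and one of them lies near $-1$. So $\operatorname{spr}(\kappa Z_0)>3/4$, and $I+\kappa Z_0$ has norm less than $3/2$ in a suitable operator norm. Both inequalities persist for $DZD^{-1}$. Since $\|D\|\,\|D^{-1}\|=T^{-1}$, (4.7) follows. ∎

**Lemma 4.4.** *There is $c_4>0$ such that, for all small $T$, all unit $v$ and all unit $\xi,w\in v^\perp$, some word $W$ of length at most $c_4T^{-4}\log(1/T)$ satisfies $\langle\xi,Ww\rangle\le-T^{c_4}$.*

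*Proof.* By compactness, it suffices to treat $v$ near a fixed $v_0$. Take $Z$ and $\kappa$ from Lemma 4.3. By Lemma 4.2, choose words $W_j,W_i'$ of length at most $14$ such that both families $\{W_jw\}$ and $\{W_i'^T\xi\}$ have least singular value at least $T^{c_3}$. For an operator $Y$ on $v^\perp$, put
$$\ell(Y)=\sum_{i,j=1}^{15}\langle\xi,W_i'YW_jw\rangle.$$
Then $|\ell(Y)|\le c\|Y\|$. Moreover, the absolute values of the $225$ summands add up to at least $T^{2c_3}\|Y\|$.

Fix an integer $k$. Let $\eta\ge0$ be the least number such that $\langle\xi,W_i'Z^nW_jw\rangle\ge-\eta$ for all $i,j$ and all $0\le n\le k$. Then
$$\ell(Z^n)\ge T^{2c_3}\|Z^n\|-450\eta\qquad(0\le n\le k).$$
By (4.7), $\kappa^n\|Z^n\|\ge(3/4)^n$. The binomial theorem now gives
$$T^{2c_3}\big(\tfrac74\big)^k-450\eta(1+\kappa)^k\le\ell\big((I+\kappa Z)^k\big)\le cT^{-1}\big(\tfrac32\big)^k.$$
Take $k=\lceil c'\log(1/T)\rceil$ with $c'$ large. Then $450\eta(1+\kappa)^k\ge1$, so $\eta$ is at least a fixed power of $T$. One of the words $W_i'Z^nW_j$ therefore has the required property. ∎

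## 5. Logarithmic Convergence of the Two-step Cyclic Projection Algorithm

Let $M$ and $p$ be as in Lemma 4.1. We now pass from Jacobi fields to convex sets. Put
$$\Theta(t)=\exp\big(-c_5t^{-4}\log(1/t)\big),$$
where $c_5$ is a sufficiently large constant depending only on $M$.

**Proposition 5.1.** *Let $K$ be a closed convex set that contains $p$ and does not lie in a geodesic. Then the following holds for all sufficiently small $t>0$, depending on $K$, and all unit $v$. If $d(\gamma_v(t),K)\le\Theta(t)$, then the point $o$ of $\gamma_v([0,t])$ with label $\theta=1/2$ is interior to $K$.*

*Proof.* Write $\Theta=\Theta(t)$, and suppose that $o$ is not interior to $K$. Then there is a unit vector $\xi\in T_oM$ with $\langle\xi,\exp_o^{-1}z\rangle\ge0$ for all $z\in K$. If $o\notin K$, the direction of $P_K(o)$ has this property, by (2.1) and the inequality $d(P_K(o),z)\le d(o,z)$. If $o\in\partial K$, take a limit from exterior points. By (2.1),
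$$\langle\xi,u\rangle\ge-d(\exp_ou,K)\quad\forall u\in T_oM. \tag{5.1}$$
Applying (5.1) to $\exp_o^{-1}p$ and $\exp_o^{-1}\gamma_v(t)$ shows that the component of $\xi$ tangent to $\gamma_v$ is $O(\Theta/t)$. In particular, its normal component satisfies $|\xi^\perp|\ge1/2$.

The set $K$ contains two points that do not lie on a common geodesic with $p$. For every $v$, one of them, say $y$, has distance at least $c$ from $\gamma_v(\mathbb R)$, with $c$ independent of $v$. Thus $w=\exp_o^{-1}y$ satisfies $|w|=O(1)$ and $|w^\perp|\ge c'$. By convexity of $d(\cdot,K)$,
$$d(\exp_o(sw),K)\le\Theta\qquad(0\le s\le1).$$

Consider one transfer $V$ from a point $o_1$ to a point $o_2$. Let $z\in\{p,\gamma_v(t)\}$ be the endpoint at which its Jacobi fields vanish. For $u\in T_{o_1}M$, let $\Phi(u)$ divide the segment $[\exp_{o_1}u,z]$ in the ratio in which $o_2$ divides $[o_1,z]$. The derivative of $\Phi$ at $0$ is $V$. Geodesic interpolation is smooth on $M\times M\times[0,1]$, so
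$$d(\Phi(u),\exp_{o_2}Vu)\le c|u|^2\qquad(|u|\le1),$$
uniformly in $t$ and $v$. Convexity of $d(\cdot,K)$ then gives
$$d(\exp_{o_2}Vu,K)\le\max\{d(\exp_{o_1}u,K),\Theta\}+c|u|^2. \tag{5.2}$$

Apply Lemma 4.4 to the directions of $\xi^\perp$ and $w^\perp$. It gives a word of length at most $N:=c_4T^{-4}\log(1/T)$. Let $\mathcal V$ be the corresponding product of the operators $V_\lambda$. Since $k_\lambda\ge1/3$ and transfers do not increase norms,
$$\langle\xi,\mathcal Vw\rangle\le-c\,3^{-N}T^{c_4}+O(\Theta/t).$$
On the other hand, iterate (5.2) starting from $u=\sqrt\Theta\,w$, and then use (5.1). This gives
$$\langle\xi,\mathcal Vw\rangle\ge-(1+c'N)\sqrt\Theta.$$
Since $T/t\to1$, the two estimates are incompatible for small $t$ if $c_5=4c_4$. ∎

We can now prove that the exponent in Theorem 3.3 is attained.

**Theorem 5.2.** *Let $M$ and $p$ be as in Lemma 4.1. There is a constant $c_6$, depending only on $M$, with the following property. Let $C_1,\dots,C_m$ be any closed convex sets containing $p$. Then every sequence generated by Algorithm 1.1 converges to a point $x^*\in C$, and*
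$$d(x_n,x^*)\le c_6\Big(\frac{\log\log n}{\log n}\Big)^{1/4}$$
*for all $n$ beyond an index that depends on the sets and on the sequence.*

*Proof.* Let $I_0$ and $S$ be as in Lemma 2.2. If some point of $S$ is interior to every $C_i$ with $i\notin I_0$, then convergence is linear and we are done. Assume that there is no such point. We claim that
$$\Delta(x)\ge c\,\Theta\big(d(x,p)/2\big)\quad\text{for all }x\ne p\text{ near }p. \tag{5.3}$$

Let $t=d(x,p)$ and $x'=P_S(x)$. If $d(x,x')\ge t/2$, then (5.3) follows from Lemma 2.2(i). Otherwise $x'=\gamma_v(t_1)$ for some unit $v$ and some $t_1\in[t/2,t]$, and $[p,x']\subset S$. By Proposition 5.1 and our assumption, some $i\notin I_0$ satisfies
$$d(x',C_i)>\Theta(t_1)\ge\Theta(t/2).$$
Since $d(x',C_i)\le d(x,S)+\Delta(x)=O(\Delta(x))$, the claim follows.

As $C$ is convex, (5.3) implies $C=\{p\}$. Thus $r_n=d(x_n,p)$ decreases to $0$, and we may assume that it never vanishes. By (2.4), some $j\in[n/2,n]$ satisfies $\Delta(x_j)=O(n^{-1/2})$. For large $n$, (5.3) then gives
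$$\Theta(r_n/2)\le\Theta(r_j/2)\le n^{-1/3}.$$
Equivalently,
$$16c_5\,r_n^{-4}\log(2/r_n)\ge\tfrac13\log n.$$
This implies the stated bound, with $c_6$ depending only on $c_5$. ∎

Theorems 3.3 and 5.2 combine as follows.

**Corollary 5.3.** *For a point $p$ of a Hadamard manifold of dimension at least two, let $\vartheta(p)$ be the supremum of those $\vartheta\ge0$ for which Algorithm 1.1 has error $O((\log n)^{-\vartheta})$ for all finite families of closed convex sets containing $p$, all initial points and all admissible parameters. Then $\vartheta(p)\le1/4$. Equality holds at some point for suitable arbitrarily small, compactly supported perturbations of $16$-dimensional hyperbolic space.*

## 6. Conclusion

Without linear regularity, the linear rate of [8] cannot be replaced by a polynomial rate at any point of any Hadamard manifold of dimension at least two. Curvature alone can nevertheless exclude arbitrarily slow convergence to a given point. The best rate it can enforce is $(\log n)^{-1/4}$, up to powers of $\log\log n$.

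The upper bound is pointwise: it concerns problems having the distinguished point $p$ as a solution. We have not determined whether one manifold can enforce a rate for all closed convex sets at all of its points. The least dimension of an example and the exact power of $\log\log n$ are also left open.
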